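# Learning to Forgive: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norman (2006) states that two patient players who learn a repeated game by conservative hypothesis testing are almost always close to "$\theta$-forgiving" strategies. His definition excuses improbable histories. When its worst-case scenarios last at least one test, as they do in his proof, the theorem follows in a few lines for every $\theta>0$. Efficiency, however, does not follow from its hypotheses, and can fail in the Prisoner's Dilemma. We obtain approximate efficiency after every history for a suitable uncoupled choice among smoothed best responses, given enough patience and memory, flexible revision, and fine, powerful tests on large, comparable samples. A parity argument replaces the secret handshake. *Journal of Economic Literature* Classification: C72; C73; C12.

*Key Words:* Repeated games; Hypothesis testing; Forgiveness; Equilibrium selection.

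> "'Tis with our judgments as our watches, none
> Go just alike, yet each believes his own."
> Alexander Pope, *An Essay on Criticism* (1711)

## 1 Introduction

Consider the Prisoner's Dilemma:

| | $C$ | $D$ |
|---|---|---|
| $C$ | 2, 2 | 0, 3 |
| $D$ | 3, 0 | 1, 1 |

When patient players repeat it, both lasting cooperation and lasting defection are equilibrium outcomes. Foster and Young (2003) show that players who test and revise hypotheses about each other are usually near some equilibrium. Norman (2006) asks which. His main theorem says that two players who revise conservatively are, for some $\theta>0$, almost always near strategies that are $\theta$-forgiving. His proof adds that $\theta$ can be made small, and he concludes that play is nearly efficient.[1]

This paper separates the theorem from that conclusion, and treats each by a shorter argument than his, which is the only one we know.

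Theorem 1 gives Norman's theorem, in both its static and extensive-form versions, with $\theta$ as small as desired. One undefined symbol has to be interpreted, and we read it as his proof uses it. The argument is very short because the definition of forgiveness excuses any single history of small probability.

The same feature means that forgiveness does not imply efficiency. Proposition 1 shows that players who satisfy all of Norman's hypotheses may defect almost all of the time. An efficiency theorem therefore needs something more.

Theorem 2 supplies it by specifying which smoothed best response a player adopts, a choice that Norman's model leaves open and his proof also exercises. With enough patience, memory and data, play then almost always coincides with an approximate equilibrium that is nearly efficient after *every* history. Neither proof uses any result of Norman or of Foster and Young, or any folk theorem.

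[1] "Norman's theorem" means Theorems 1 and 2 of the draft of July 4, 2006. We have not compared its statements with those of the later discussion paper.

## 2 Efficiency in Evolution and Learning

Evolutionary arguments for efficiency usually rest on Robson's (1990) secret handshake, by which mutants recognize one another and cooperate. Binmore and Samuelson (1992) apply it to automata. Fudenberg and Maskin (1990) place the handshake after the worst history, where trying it costs nothing. Norman carries their idea over to learning. His players reach a worst-case history and then climb through a sequence of increasingly tolerant strategies, each of which must be approximated with finite memory. The existence of a forgiving equilibrium at the top is taken for granted.

Later work obtains selection from the way players experiment. Pradelski and Young (2012) do so for stage games, and Jindani (2022) selects efficient subgame-perfect equilibria of two-player repeated games. Yang and Wu (2025) and Wang and Wu (2026) add payoff-dependent exploration to hypothesis testing and obtain max–min selection. These processes differ from Norman's, in which a model is abandoned only when a test rejects it.

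Several ideas below are borrowed. Comparing the time needed to reach an equilibrium with the time spent there is Foster and Young's method, and travelling by small revisions is Step 3 of Norman's proof. Punishment by mutual minmax comes from Fudenberg and Maskin (1986); Barlo, Carmona, and Sabourian (2016) prove an exact folk theorem with bounded memory, whereas an easy approximate one suffices here. The averaging used for unequal discount factors is standard (see Lehrer and Pauzner 1999), as is the use of play to communicate payoffs (see Hart and Mansour 2010). The ingredient for which we know no source is the parity rule of Lemma 2.

## 3 Hypothesis Testing in Repeated Games

Two players have finite action sets $X_i$, each with at least two elements, and $X=X_1\times X_2$. The opponent of $i$ is $j$. Stage payoffs $u_i$ are scaled to lie in $[0,1]$, except in the Prisoner's Dilemma, and discount factors are $\rho_i<1$.

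A *response* $a_i\in\mathcal A_i=\Delta(X_i)^{X^m}$ assigns a mixed action to each record $z\in X^m$ of the last $m$ periods. It is *diffuse* if all its probabilities are positive, and has *floor* $\eta$ if they are all at least $\eta$. Player $i$'s *model* of his opponent is a point $b_i\in\mathcal A_j$. Distances are Euclidean, and $d$ is the diameter of $\mathcal A_1\times\mathcal A_2$.

Let $U_i(a_i,b_i\mid z)$ be $i$'s normalized discounted payoff following $z$, and define his *loss*
$$\ell_i(a_i,b_i)=\max_{z,\,a_i'}\big[U_i(a_i',b_i\mid z)-U_i(a_i,b_i\mid z)\big].$$
Both are continuous in the response, the model and the stage payoffs. Every model has a response with zero loss, since it poses a finite discounted decision problem. A response vector $\vec a$ is a *$\vec\sigma$-equilibrium* if $\ell_i(a_i,a_j)<\sigma_i$ for both $i$.

An *extensive-form $\sigma_i$-smoothed best response function* assigns to each model a diffuse response with loss at most $\sigma_i$, continuously in the model and the payoffs. The *static* notion is weaker, requiring $\sigma_i$-optimality only at the moment of adoption. Norman lets a player use any such function each time he adopts a model. We call a specification of this choice, for the initial model and all later ones, a *response rule*. A rule may select any diffuse response with loss below $\sigma_i$.[2]

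A player who is not testing starts a test with probability $1/s_i$ in each period. The test lasts $s_i$ periods. If it rejects, he draws a new model and adopts a response to it; otherwise he keeps both. Write $s_*=\min_i s_i$ and $s^*=\max_i s_i$. Norman leaves the formal conditions on tests to Foster and Young. We use the following forms, none of which is needed for Theorem 1.

- Tests with tolerances $\tau_i$ are *powerful* if for each $\eta>0$ there are $c,k,r>0$ with the following property. Suppose the responses have floor $\eta$ and stay fixed during $i$'s test. Then, whatever the past, he rejects with probability at most $ke^{-rs_i}$ if $|b_i-a_j|\le c$, and accepts with probability at most $ke^{-rs_i}$ if $|b_i-a_j|>\tau_i$.[3]
- Amounts of data are *comparable* if $s^*\le\beta s_*^{\,p}$ for fixed $\beta$ and $p<2$. This covers bounded ratios.
- Revision is *flexible* if, for each $c>0$, the probability of drawing from any given $c$-ball of models has a positive lower bound, independent of the ball, the past and the $s_i$.

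A property holds *at least $1-\epsilon$ of the time* if, almost surely, the periods in which it holds have lower density at least $1-\epsilon$.

[2] Let $a_i^\circ$ be such a response, with floor $\eta$. Charge the player, each period, $\kappa$ times the relative entropy of his mixed action with respect to $a_i^\circ(\cdot\mid z)$. The charged problem has the usual logit solution, proportional to $a_i^\circ(x_i\mid z)e^{Q(z,x_i)/\kappa}$, where $Q$ is its unnormalized action value. This solution is diffuse, is continuous in the model, the payoffs and $\kappa\in(0,\infty]$, and equals $a_i^\circ$ at $\kappa=\infty$. The charge lies in $[0,\kappa\log(1/\eta)]$ and vanishes for $a_i^\circ$. So the solution's loss exceeds neither $\kappa\log(1/\eta)$ nor the loss of $a_i^\circ$. Now let $\kappa$ vary continuously with the model and payoffs, being infinite at the given point and small outside a neighborhood on which $a_i^\circ$ has loss below $\sigma_i$.

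[3] It is enough to assume the first bound when $b_i=a_j$. If $|b_i-a_j|\le c\le\eta/2$, each sample is at most $(1+2c/\eta)^{s_i}$ times as likely under $a_j$ as under $b_i$, so exponential decay survives for small $c$.

## 4 Forgiveness and Efficiency

**Definition 1 (Norman)** *Revision is* conservative *if player $i$'s new model lies within $\lambda_i$ of the rejected one with probability at least $1-\Lambda_i$.*

By a *local flexibility bound* we mean a flexibility bound for just those balls that lie within $\lambda_i$ of the rejected model. Every flexible rule has one, and it need not shrink with $\Lambda_i$. For example, a player may draw uniformly from the $\lambda_i$-ball with probability $1-\Lambda_i\ge 1/2$, and uniformly from all models otherwise.

### 4.1 Example: Prisoner's Dilemma

In the game of the Introduction, cooperating costs a player 1 and gives his opponent 2. Let the common discount factor be $\rho\ge 9/10$. Consider "generous tit-for-tat," which cooperates surely after the opponent's $C$, and with probability $1-1/(2\rho)$ after his $D$. Against it, a defection saves 1 today and costs $1/\rho$ tomorrow, so every strategy is optimal. A pair of these strategies is therefore subgame perfect, and pays each player at least $2\rho\ge1.8$ after every history.

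Conservative learners need not come close to this.

**Proposition 1** *In this game, fix $m\ge1$ and $\epsilon,\lambda_1,\lambda_2>0$. Let the tests be powerful, with sufficiently fine tolerances and sufficiently large, comparable amounts of data. In each of the following cases, at least $1-\epsilon$ of the time, both responses cooperate with probability at most $1/10$ after every history:*

*(a) for any $\sigma_i>0$, under suitable extensive-form response rules and any flexible revision, the data required depending on the revision rules only through a local flexibility bound;*

*(b) for $\sigma_i\le(1-\rho)/10$ and any extensive-form response rules with a positive floor, under suitable flexible, conservative revision with any sufficiently small $\Lambda_i>0$.*

Any vector within $1/10$ of such responses pays at most $1.4$ to each player after every history.

### 4.2 General Case

**Definition 2 (Norman)** *A response vector is* weakly $\theta$-efficient *after a history if no subgame-perfect response vector raises both continuation payoffs by more than $\theta$.*

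*Given a response vector $\vec a$ and a current history $h$, a* worst-case scenario *for $i$ is a continuation in $\overline\Omega^{s_i}(h)$ that minimizes his continuation payoff under $\vec a$.*

*The pair $(\vec a,h)$ is* $\theta$-forgiving *if each worst-case scenario either leaves $\vec a$ weakly $\theta$-efficient, or has probability at most $\theta$ under $\vec a$ given $h$.*

Norman does not define $\overline\Omega^{s_i}(h)$. His Step 1 fits an entire test into the scenario, so we take its members to extend $h$ by at least $s_i$ periods. Taking exactly $s_i$ would change nothing.

His theorem assumes patience, smoothed best responses, powerful tests with comparable data, and flexible, conservative revision. It asserts that, for small $\sigma_i$ and $\tau_i$, large $s_i$ and small $\Lambda_i$, there is a $\theta>0$ such that play is within $\epsilon$ of a $\theta$-forgiving pair at least $1-\epsilon$ of the time. Since $\theta=1$ always works, the claim of interest is that $\theta$ can be small. The next result contains that claim for both notions of best response.

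**Theorem 1 (Forgiveness)** *Let $\epsilon,\theta\in(0,1)$ and $s_*\ge(2d/\epsilon)\log(1/\theta)$, with $i$'s worst-case scenarios lasting at least $s_i$ periods. Whatever the other parameters and rules, in every period the response vector is within $\epsilon$ of one that is $\theta$-forgiving at the current history.*

All proofs are in the appendix. This one observes that a little noise makes every long history improbable.

Admitting short scenarios would not give a stronger true theorem at fixed memory, since $\theta$ could then no longer be made small.[4] Nor can the probability clause simply be deleted, by Proposition 1. It can be deleted if the responses are suitably chosen.

**Theorem 2 (Efficiency)** *Fix positive $\epsilon,\theta,\sigma_i,\lambda_i$, and let the memory and both discount factors be sufficiently large (given $\theta$ and the $\sigma_i$). There exist extensive-form response rules, and a $\vec\sigma$-equilibrium $\vec a^*$ that is weakly $\theta$-efficient after every history, with the following property.*

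*If revision is flexible, and the tests are powerful with sufficiently fine tolerances and sufficiently large, comparable amounts of data, then the response vector equals $\vec a^*$ at least $1-\epsilon$ of the time.*

*The data required depend on the revision rules only through a local flexibility bound. The response rules can be chosen so that neither depends on the opponent's stage payoffs.*

The vector $\vec a^*$ is $\theta$-forgiving however $\overline\Omega^{s_i}$ is read, and extensive-form rules are also static ones. For a given local flexibility bound, the $\Lambda_i$ may be made arbitrarily small after all other parameters are fixed. Norman's proof takes the same liberties as this statement. It chooses patience and memory after the $\sigma_i$, has the players adopt particular near-best responses, and holds the flexibility bound fixed when choosing $\Lambda_i$.

The idea is as follows. A player whose model is near $a_j^*$ plays $a_i^*$. Any other player has a little slack in his response, and uses it to play matching pennies with the last digit of one probability. Player 1 matches the parity that he attributes to player 2, and player 2 mismatches the parity that he attributes to player 1. They cannot both be right. So, until both models are near the target, some player whose model is not yet there is ready to reject it. A bounded number of local revisions therefore suffices to reach $\vec a^*$. Once the models are accurate, leaving requires an exponentially rare testing error.

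[4] Let both players have two actions, and receive 1 for matching and 0 otherwise. Lemmas 2 and 3 below can hold play at independent fair coin tosses. Any vector within $1/10$ of these pays at most $0.52$ after every history, whereas a constant equilibrium pays 1. Such a vector also reaches its worst record in $m$ periods with probability at least $0.16^m$. If scenarios of length $m$ counted, it would not be $\theta$-forgiving for any $\theta<0.16^m$.

## 5 Conclusion

With scenarios at least as long as a test, forgiveness in Norman's sense follows from sample size alone. Efficiency is a separate matter, which conservatism does not settle. Patient players with long memories can attain it within his model, by a suitable choice among near-best responses. The rules that achieve this are designed for the purpose, and the same design sustains any diffuse approximate equilibrium. A behavioral case for efficiency thus needs a further assumption, such as the forms of experimentation discussed in Section 2.

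## Appendix

**Proof of Theorem 1.** Let $\vec a$ be the current response vector, and mix each of its mixed actions with the uniform one, giving the latter weight $\alpha=\epsilon/d$. The resulting vector $\vec a'$ is within $\epsilon$ of $\vec a$, and never gives an action probability above $1-\alpha/2$. Under $\vec a'$, any given continuation of at least $s_*$ periods therefore has probability at most
$$(1-\alpha/2)^{s_*}\le e^{-\alpha s_*/2}\le\theta .$$
This applies to every worst-case scenario of $\vec a'$. ∎

Theorem 2 needs a target, a response rule and a time estimate. Let $\underline v_i$ be $i$'s mixed minmax payoff, and let
$$F=\{v\in\operatorname{conv}u(X): v_i\ge\underline v_i,\ i=1,2\}.$$
This set is compact, and is nonempty because it contains the stage Nash payoffs.

**Lemma 1** *Let $\xi\in(0,1)$, and let $m,\rho_1,\rho_2$ be sufficiently large, given only $\xi$ and $X$. For each $v\in F$ there is a diffuse $\vec a^*$ such that, for all $i$ and $z$,*
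$$U_i(a_i^*,a_j^*\mid z)>v_i-\xi\qquad\text{and}\qquad\max_{a_i}U_i(a_i,a_j^*\mid z)<v_i+\xi .$$

**Proof.** Put $\gamma=\xi/4$, $K=\lceil|X|/\gamma\rceil$ and $P=\lceil K/\gamma\rceil$. It suffices to treat $m=K+P$, since extra memory can be ignored and the upper bound below covers all deviations. Rounding weights to multiples of $1/K$ gives a cycle of $K$ action profiles whose average payoff to each $i$ is within $\gamma$ of $v_i$.

Call a record *in step* if it is a segment of this cycle repeated indefinitely. In step, each player repeats his action of $K$ periods ago. Out of step, he minmaxes his opponent with probability $1-\gamma$ and plays uniformly otherwise. Let $S_n$ be $i$'s expected total payoff in the first $n$ periods following $z$.

If both conform, play that is in step stays so. From any record it gets in step within $m$ periods with probability at least $(\gamma^2/|X|)^m$, so the expected wait is at most $H=m(|X|/\gamma^2)^m$. Hence
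$$S_n\ge n(v_i-\gamma)-H-K .$$

Now let $i$ use any strategy. A period that begins out of step pays him at most $\underline v_i+\gamma\le v_i+\gamma$ in expectation. A run of $l$ periods that begin in step follows the cycle except perhaps in its last period, and so pays at most $l(v_i+\gamma)+K$. A run ends only when a profile differs from the one $K$ periods earlier. Both profiles then remain in the record for $P$ periods, keeping it out of step. There are thus at most $1+n/P$ runs, and
$$S_n\le n(v_i+2\gamma)+K .$$

The discounted payoff equals $(1-\rho_i)^2\sum_{n\ge1}\rho_i^{n-1}S_n$. If $(1-\rho_i)(H+K)\le\gamma$, it is at least $v_i-2\gamma$ in the first case and at most $v_i+3\gamma$ in the second. By continuity, adding sufficiently little uniform noise makes the vector diffuse and preserves the stated inequalities. ∎

Given $\vec a^*$ and $\delta>0$, call player $i$ *settled* if $|b_i-a_j^*|\le\delta$. Call him *wrong* if $|b_i-a_j|>\delta$, where $a_j$ is his opponent's actual response.

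**Lemma 2** *Let $\vec a^*$ be a diffuse $\vec\sigma$-equilibrium. For every sufficiently small $\delta$ there are extensive-form response rules with a positive floor such that, whatever the two models:*

*(i) a settled player $i$ plays $a_i^*$;*

*(ii) unless both players are settled, some unsettled player is wrong.*

**Proof.** By uniform continuity of $\ell_i$, there is an $\eta>0$ such that every model has a response with floor $2\eta$ and loss at most $\sigma_i/2$: add noise to an optimal one. Take $\delta$ so small that shifting probability at most $3\delta$ between two actions leaves any such response with floor $\eta$ and loss below $\sigma_i$. Require also that $\ell_i(a_i^*,b_i)<\sigma_i$ whenever $i$ is settled, so that we may impose (i).

Fix one record, and one action for each player. The *index* of a response or model is the integer nearest to $x/(3\delta)$, with ties rounded down, where $x$ is the probability it gives to that action at that record. A response is *on the grid* if $x/(3\delta)$ is an integer. A model within $\delta$ of a response on the grid has the same index as that response.

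A shift of at most $3\delta$ puts a response on the grid with an index of either parity. Let an unsettled player 1 give his response the parity of his model, and let an unsettled player 2 give his response the parity opposite to that of his model.

If only $i$ is unsettled, then $a_j=a_j^*$, so $i$ is wrong. If both are unsettled and neither is wrong, then their indices satisfy
$$a_1\equiv b_1\equiv a_2\not\equiv b_2\equiv a_1\pmod 2,$$
which is impossible. ∎

**Lemma 3** *Suppose the response rules have a positive floor and satisfy (i) and (ii), with $3\delta\le\min_i\lambda_i$. Let revision be flexible, and let the tests be powerful with $\tau_i\le\delta$. For sufficiently large, comparable amounts of data, the response vector equals $\vec a^*$ at least $1-\epsilon$ of the time. The data required depend on the revision rules only through a local flexibility bound.*

**Proof.** Take $c,k,r$ from the definition of power, reducing $c$ so that $c\le\delta$. A $c$-ball centered within $2\delta$ of the rejected model lies within $\lambda_i$ of it. Let $f>0$ be the local flexibility bound for such balls. Put
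$$N=2\lceil d/\delta\rceil,\qquad L=(N+1)s^*,\qquad T=\lceil e^{rs_*/2}\rceil,$$
and take $s_*\ge2$ so large that $2Tke^{-rs_*}\le f^2/2$.

**Step 1: arriving.** Condition on any past, and divide the next $L$ periods into $N+1$ slots of length $s^*$. Consider the following event. No test starts in the first slot, so any tests in progress finish. In each later slot, if both players are settled, no test starts. Otherwise, use (ii) to pick an unsettled player $i$ who is wrong. He starts a test at once, and no other test starts in the slot. He rejects, and draws a model within $c$ of the point reached by moving $2\delta$ from $b_i$ straight toward $a_j^*$, stopping at $a_j^*$ if it is nearer.

Each such draw either settles him or brings him at least $\delta$ closer to $a_j^*$, and settled players do not revise. After $L$ periods, therefore, both are settled and no test is running. Responses stay fixed during each prescribed test, so it rejects with probability at least $1/2$. The event thus has probability at least
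$$q_0=\Big(\frac f{2s^*}\Big)^{N}\Big(1-\frac1{s_*}\Big)^{2L}.$$

**Step 2: staying.** From such a position, the responses are $\vec a^*$ until someone becomes unsettled, by (i). That requires one of two things to happen while the responses are $\vec a^*$. Either some player's first revision lands more than $c$ from $a_j^*$, or some player rejects a model within $c$ of $a_j^*$.

A settled model is within $\delta$ of $a_j^*$, so each of the two first revisions, if it occurs, lands within $c$ with conditional probability at least $f$. There are at most $2T$ tests in $T$ periods. The responses therefore remain $\vec a^*$ for $T$ periods with probability at least
$$f^2-2Tke^{-rs_*}\ge f^2/2 .$$

**Step 3: counting.** Divide time into rounds. A round lasts $L$ periods, and then continues for as long as the response vector is $\vec a^*$, up to $T$ further periods. It contains at most $L$ periods with $\vec a\ne\vec a^*$. Whatever the past, it lasts at least $T$ periods with probability at least $q=q_0f^2/2$.

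By the strong law for bounded martingale differences, the first $n$ rounds almost surely last at least $(q-o(1))nT$ periods. The periods with $\vec a\neq\vec a^*$ thus have upper density at most $L/(qT)$. Since $N$ and $f$ are fixed, comparability gives
$$\log(L/q)=O(\log s^*+s^*/s_*)=o(s_*),$$
whereas $\log T\ge rs_*/2$. Hence $L/(qT)\le\epsilon$ for large $s_*$. ∎

**Proof of Theorem 2.** Label the players so that $\rho_1\ge\rho_2$, and let $\bar v$ maximize $v_1$ over $F$. We first check that no subgame-perfect equilibrium pays player 1 more than $\bar v_1$.

Let $g^t$ be its expected stage payoff vector at time $t\ge0$, and put $w=(1-\rho_1)\sum_t\rho_1^tg^t\in\operatorname{conv}u(X)$. Then $w_1$ is player 1's payoff, so $w_1\ge\underline v_1$. Player 2's expected continuation payoffs $W^t\ge\underline v_2$ satisfy $(1-\rho_2)g_2^t=W^t-\rho_2W^{t+1}$. Hence
$$w_2=\frac{1-\rho_1}{1-\rho_2}\Big[W^0+(\rho_1-\rho_2)\sum_{t\ge1}\rho_1^{t-1}W^t\Big]\ge\underline v_2,$$
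because the weights are nonnegative and sum to one. So $w\in F$, and $w_1\le\bar v_1$.

Apply Lemma 1 to $\bar v$, with $\xi<\min\{1,\theta,\sigma_1/2,\sigma_2/2\}$. It gives a diffuse $\vec a^*$ with
$$\ell_i(a_i^*,a_j^*)<\sigma_i\quad(i=1,2),\qquad U_1(a_1^*,a_2^*\mid z)>\bar v_1-\theta\quad\text{for all }z. \tag{1}$$
This is a $\vec\sigma$-equilibrium that is weakly $\theta$-efficient after every history. Lemmas 2 and 3 now give everything except the last sentence of the theorem.

For that sentence, we let the index carry more than a parity. The memory and patience required by Lemma 1 do not depend on $u$. The set $F$ has closed graph in $u$, so $\bar v_1$ is upper semicontinuous, and (1) is an open condition on $(\vec a^*,u)$. By compactness, each player's cube of payoff functions $[0,1]^X$ can be partitioned into $n$ cells so that, for each pair of cells, a single diffuse target satisfies (1) on the closure of their product.

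An index modulo $2n$ encodes a parity and a cell. Any residue can be obtained by a shift of at most $3n\delta$. For small $\delta$, uniformly in $u$, such shifts preserve (1), positive floors and losses below $\sigma_i$. Move each target onto the grid so that its two components encode their owners' cells. Player $i$ now reads his opponent's cell from his model and follows the rule of Lemma 2 for the resulting target, always encoding his own cell. This uses no stage payoffs but his own.

Define "settled" by the target for the true pair of cells. A player who misreads the cell is both unsettled and wrong. In particular, a settled player reads correctly, which gives (i). If someone misreads, (ii) is immediate, and if nobody does, the proof of Lemma 2 gives it. Lemma 3 therefore applies. ∎

**Proof of Proposition 1.** (a) Let both players cooperate with a constant positive probability below $\min\{\sigma_1,\sigma_2,1/10\}$. This is a diffuse $\vec\sigma$-equilibrium. Apply Lemmas 2 and 3, which do not use the scaling of payoffs.

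(b) On rejecting, let player $i$ draw uniformly from all models with probability $\Lambda_i$. Otherwise, let him move his model a distance $\lambda_i$ straight toward "always defect," stopping there if it is nearer. This rule is flexible and conservative.

Let $\eta\le1/4$ be a floor for the responses, and let $\tau_i<1/4$. Every model is more than $\tau_i$ from some opposing response with floor $\eta$, against which it is rejected with probability at least $1/2$ when $s_i$ is large. In actual play every sample has probability at least $\eta^{2s_i}$. So every test rejects with probability at least $\eta^{2s_i}/2$.

There is therefore a block length $B$, independent of the $\Lambda_i$, such that with conditional probability at least $1-\epsilon/2$ both players reject at least $d/\min_i\lambda_i$ times in any given block. If each $\Lambda_i\le\epsilon/(8B)$, a uniform draw occurs in that block or the next with probability at most $\epsilon/2$. With conditional probability at least $1-\epsilon$, then, both models are "always defect" throughout the second block. The martingale strong law, applied separately to odd and even blocks, shows that they are so at least $1-\epsilon$ of the time.

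Against this model, cooperating with probability $x$ at some record entails a loss of at least $(1-\rho)x$. Hence $x\le\sigma_i/(1-\rho)\le1/10$. ∎
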